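# Verifying Bounded Time Petri Nets with Inhibitor Arcs up to a Tolerance: Decidable with One Background Task, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitor arcs turn the clocks of a time Petri net into stopwatches, and reachability becomes undecidable even for bounded nets. We ask whether this persists when the execution times of preemptable transitions matter only up to a tolerance $\varepsilon$, while all other firing bounds stay exact. For bounded nets with closed intervals, the answer depends on the number of *background tasks*, which are the preemptable transitions for which no deadline is given. With at most one, reachability and LTL model checking up to tolerance are PSPACE-complete, and time sampling with a computable step solves the reachability problem. With two, reachability is undecidable even if execution times may be wrong by any prescribed constant factor. If the tolerance applies to every transition, sampling always suffices, and the worst-case step is $\Theta(\varepsilon/\sqrt k)$ for $k$ simultaneously active preemptable transitions. In the decidable cases we obtain terminating approximate synthesis for bounded parameters in the intervals that carry the tolerance.

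**Keywords:** parametric time Petri nets, stopwatches, time sampling, parameter synthesis, undecidability

## 1. Introduction

Parametric time Petri nets with inhibitor arcs (PITPNs) [2] model real-time systems in which work can be suspended and some durations are unknown. Arias, Bae, Olarte, Ölveczky and Petrucci [1] analyze them in Maude, as a step towards sound and complete analysis of dense-time rewrite theories. Each of their two methods has a limitation:

- *Symbolic search with folding* is exact but need not terminate. This cannot be repaired, since reachability is undecidable for bounded stopwatch nets [3].
- *Time sampling* terminates on bounded nets but can miss behaviors. It is suggested in [1, Section 4] that unit steps should suffice for integer bounds. This is true without inhibitor arcs [4, 5], but stopwatches separate discrete from dense time [6].

The usual undecidability proofs, such as [3, 7], measure execution times with infinite precision. A designer knows the periods and timeouts of a system exactly, but only estimates its execution times. It is therefore natural to ask for an analysis that always terminates, never misses a violation, and raises a false alarm only if a small change of the execution times would make the alarm real.

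This paper determines when such an analysis exists. Call a transition a *task* if it has an inhibitor arc, and a *timer* otherwise. Let $\mathcal N^\varepsilon$ be the net $\mathcal N$ with the interval of each task widened by $\varepsilon$. The *gap problem* is to answer "yes" if $\mathcal N$ has a given behavior and "no" if $\mathcal N^\varepsilon$ does not. We consider bounded nets with closed intervals in which every task meets a given deadline, except for some designated *background* tasks. Our main result is a dichotomy:

- **With at most one background task, the gap problem is PSPACE-complete**, for reachability and for LTL over time-divergent runs. For reachability, sampling with a computable step solves it (Theorem 4.1).
- **With two background tasks, the gap problem is undecidable for every $\varepsilon$.** This holds for safe nets with two inhibitor arcs, even if the two execution times may vary by any prescribed constant factor (Theorem 5.1).

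The closest earlier results give decidability over a bounded time horizon [8], or up to a gap for cost variables that are never reset and are read once [9, 10]. Here the horizon is unbounded, and stopwatches are tested and reset arbitrarily often.

Section 2 fixes the definitions. Section 3 treats two cases in which sampling preserves every firing sequence: nets without background tasks, and nets whose timers also have a tolerance. Sections 4 and 5 prove the two halves of the dichotomy, and Section 6 derives the consequences for parameter synthesis. Section 7 compares the results with earlier work, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Time Petri nets with inhibitor arcs

A *net* $\mathcal N$ is a Petri net with inhibitor arcs and $n$ transitions. Each transition $t$ has a closed interval $[\alpha_t,\beta_t]$ with nonnegative rational bounds, where $\beta_t=\infty$ is allowed.

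A transition $t$ is *enabled* in a marking $M$ if $M\ge{}^\bullet t$. It is *inhibited* if one of its inhibiting places holds at least as many tokens as the weight of the arc. It is *active* if it is enabled and not inhibited. A *firing sequence* $t_1t_2\dots$ passes through markings $M_0,M_1,\dots$, with $t_i$ active in $M_{i-1}$.

A *job* of $t$ starts whenever $t$ is enabled and has no pending job. It ends at the first later firing $t_i$ such that $t_i=t$, or such that $t$ is not enabled in $M_{i-1}-{}^\bullet t_i$.

A *timing* assigns dates $0=\tau_0\le\tau_1\le\cdots$ to the firings, with *delays* $d_i=\tau_i-\tau_{i-1}$. The *lifetime* of a job is the sum of the delays during which it is pending. Its *work* is the sum of those among them during which its transition is active. A timed firing sequence is a *run* if

- every job of $t$ has work at most $\beta_t$, and
- every job of $t$ that ends with the firing of $t$ has work at least $\alpha_t$.

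This restates the clock semantics of [1], where the clock of $t$ is the work done so far by its pending job. For a timer, work equals lifetime. An infinite run is *divergent* if $\tau_i\to\infty$. A run is *$\kappa$-bounded* if no place ever holds more than $\kappa$ tokens. A net is $\kappa$-bounded if all its runs are, and *safe* if it is 1-bounded.

### 2.2. Tolerance, deadlines and sampling

The net $\mathcal N^\varepsilon$ gives each task $t$ the interval $[\max(0,\alpha_t-\varepsilon),\beta_t+\varepsilon]$. The net $\mathcal N^\varepsilon_{\rm all}$ does so for every transition. A task *has deadline $D$* if none of its jobs, in any run, has lifetime above $D$.

A *reachability query* is a Boolean combination of conditions $M(p)\ge c$. Its *witnesses* are the finite runs that end in a marking satisfying it. An *LTL query* is an LTL formula over such conditions. Its witnesses are the divergent runs whose markings satisfy it. Model checking is the search for a witness of the negated property.

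**Definition 2.1 (Gap problem).** An instance consists of a net $\mathcal N$, a query, numbers $\kappa$, $D$ and $\varepsilon>0$, and a set of *background* tasks. All numbers are in binary. It is promised that $\mathcal N$ is $\kappa$-bounded and that all other tasks, the *foreground* tasks, have deadline $D$. An algorithm must always terminate. It must answer "yes" if $\mathcal N$ has a witness, and "no" if $\mathcal N^\varepsilon$ has none.

A run is *$\delta$-sampled* if all its dates are multiples of $\delta$. After capping the clocks of transitions with $\beta_t=\infty$, the $\kappa$-bounded $\delta$-sampled runs are the paths of a finite graph. Its vertices have size polynomial in the sizes of $\mathcal N$, $\kappa$ and $\delta$. Both kinds of query can therefore be answered on it in polynomial space [11].

### 2.3. Three tools

**(F1)** Let $f:\mathbb R\to\mathbb R$ be nondecreasing with $f(x+1)=f(x)+1$, and let $c$ be an integer. Then $y-x\le c$ implies $f(y)-f(x)\le c$, and likewise for $\ge$. This is the principle behind digitization [5].

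**(F2)** If a system of $s$ linear equations has a nonnegative solution, it has one with at most $s$ nonzero entries (Carathéodory).

**(F3)** For real vectors $v_1,\dots,v_\ell$ of Euclidean norm at most 1, there are signs $\xi_j=\pm1$ with $\|\sum_j\xi_jv_j\|_\infty<3\sqrt{2\pi}$.

Fact (F3) is the recent solution of the Komlós conjecture by Guo, Fang and Lu [12, Theorem 1.1]; see also [13]. It is used only for the square root in Theorem 3.3. None of our decidability or complexity results depends on it.

## 3. Sampling that preserves all firing sequences

This section gives two conditions under which a run can be sampled by changing only its dates.

### 3.1. Nets without background tasks

A job with a deadline can still be preempted arbitrarily often. We first show that almost all of these interruptions can be made instantaneous. The lemma is a variant, which keeps the firing sequence, of the contraction in [8].

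**Lemma 3.1.** *Let all finite bounds of $\mathcal N$ be integers. Every finite or divergent run can be retimed into a run of $\mathcal N$ in which each interval $(z,z+1)$, $z\in\mathbb N$, meets at most $2n+1$ positive delays. Each date $\tau$ stays in $[\lfloor\tau\rfloor,\lceil\tau\rceil]$.*

*Proof.* Cut the positive delays into pieces at the integer dates, and consider the pieces in one interval $[z,z+1]$. Call a job *outer* if it is pending during the first or the last of them. There are at most $2n$ outer jobs.

By (F2), we can give the pieces new nonnegative lengths, at most $2n+1$ of them positive, while keeping their total length and their contribution to the work of each outer job. Do this for every $z$.

A job that is pending during one of these pieces and is not outer has all its positive pieces in $[z,z+1]$, and its old work is less than 1. If its transition fires, the lower bound is therefore 0. If the upper bound is 0, the job was active in no piece and its work remains 0. Otherwise the upper bound is at least 1, and the new work is at most 1. Every other job keeps its work. The claim on dates holds because the total length in each unit interval is unchanged. ∎

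For an integer $D$, put
$$r=(D+1)(2n+1).$$
After the retiming, a job whose lifetime was at most $D$ lies in some interval $[z,z+D+1]$. It is therefore pending during at most $r$ positive delays.

**Theorem 3.2.** *Let $D$ and the finite bounds of $\mathcal N$ be integers, and let $Q\ge1$ be an integer. Every run in which all jobs of tasks have lifetime at most $D$ can be retimed into a $1/Q$-sampled run of $\mathcal N^{r/Q}$. No date moves by more than 1.*

*Proof.* For a finite run, apply Lemma 3.1 and then the map $x\mapsto\lfloor Qx\rfloor/Q$. The constraints of timers are preserved by (F1). Zero delays remain zero, and every other delay changes by less than $1/Q$. Hence the work of a job of a task changes by at most $r/Q$. Each date $\tau$ is still in $[\lfloor\tau\rfloor,\lceil\tau\rceil]$.

For an infinite run, the suitable retimings of its prefixes form an infinite, finitely branching tree. König's lemma gives the result. ∎

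### 3.2. Nets with a tolerance on every transition

If timers may also be perturbed, no deadlines are needed.

**Theorem 3.3.** *Let $k\ge1$ and $\delta>0$. Every run in which at most $k$ tasks are active at a time can be retimed into a $\delta$-sampled run of $\mathcal N^\varepsilon_{\rm all}$, where $\varepsilon=11\sqrt k\,\delta$. Every date moves by less than $\delta$.*

*Proof.* By scaling and König's lemma, assume that $\delta=1$ and that the run has finite length $\ell$. Round the dates down to multiples of $2^{-s}$, where $\ell2^{-s}\le0.3$. This changes the work of each job by at most $0.3$.

We now remove one binary digit at a time, as in [14]. Let $a_i$ be the 0/1 vector, indexed by the jobs of tasks, that shows which jobs are active during $d_i$. It has at most $k$ nonzero entries.

For $j=s,\dots,1$, all delays are multiples of $2^{-j}$ at the start of stage $j$. List those that are odd multiples, in order. Pair the first with the second, the third with the fourth, and so on. Associate the vector $a_i-a_{i'}$ with each pair $(i,i')$, and $a_i$ with a possible unpaired last index $i$. These vectors have norm at most $\sqrt{2k}$.

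Choose signs by (F3). For a pair $(i,i')$ with sign $\xi$, add $\xi2^{-j}$ to $d_i$ and subtract it from $d_{i'}$. For an unpaired index, only add. All delays are now nonnegative multiples of $2^{-j+1}$. Each date moves by at most $2^{-j}$, since complete pairs cancel. The work of each job of a task changes by at most $6\sqrt{\pi k}\,2^{-j}$.

In total, each date moves by less than $2^{-s}+\sum_{j=1}^s2^{-j}=1$. The work of a timer's job therefore changes by less than 2. The work of a task's job changes by at most $0.3+6\sqrt{\pi k}<11\sqrt k$. ∎

The classical Beck–Fiala bound [15], which is twice the largest $\ell_1$-norm, can replace (F3). It gives $5k$ in place of $11\sqrt k$. The square root is the correct order.

**Theorem 3.4.** *For every power of two $k\ge8$, there is a safe net $\mathcal N$ with integer bounds and $k$ tasks, and a reachable marking of $\mathcal N$ that no 1-sampled run of $\mathcal N^\varepsilon_{\rm all}$ reaches when $\varepsilon\le\sqrt k/9$.*

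*Proof.* Let $h=k/2$, and let $H$ be a Hadamard matrix of order $h$ whose first row consists of ones. Put $S_j=\{i:H_{ji}=1\}$ and $w_j=|S_j|/2$, which is an integer.

Timers with interval $[0,\infty)$ move a token through places $p_1,\dots,p_{h+1}$. For each $j$ there are two tasks, $a_j$ with interval $[w_j,\infty)$ and $b_j$ with interval $[0,w_j]$. Each has a private marked input place and is inhibited by every $p_i$ with $i\notin S_j$. In the target marking the token is in $p_{h+1}$, every $a_j$ has fired, and no $b_j$ has fired. It is reached by spending time $1/2$ in each of $p_1,\dots,p_h$.

Suppose a 1-sampled run of $\mathcal N^\varepsilon_{\rm all}$ reaches it, spending time $1/2+e_i$ in $p_i$. Then $|e_i|\ge1/2$ for all $i$, and $|\sum_{i\in S_j}e_i|\le\varepsilon$ for all $j$. Since $(He)_j=2\sum_{i\in S_j}e_i-\sum_{i\in S_1}e_i$, we get
$$3\varepsilon\ \ge\ \|He\|_\infty\ \ge\ \|He\|_2/\sqrt h\ =\ \|e\|_2\ \ge\ \sqrt h/2 .$$
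Hence $\varepsilon>\sqrt k/9$. ∎

In particular, unit sampling of nets with integer bounds is not complete up to any fixed tolerance.

## 4. Exact timers and one background task

This section proves the positive half of the dichotomy. A background job may collect its work from arbitrarily many tiny intervals whose endpoints are fixed by timers. Rounding these endpoints can change its work completely. We compensate by changing how often the run goes round its loops.

**Theorem 4.1.** *The gap problem for instances with at most one background task is PSPACE-complete. For a reachability query, one can compute an integer $Q$ with polynomially many digits such that, if $\mathcal N$ has a witness, then $\mathcal N^\varepsilon$ has a $\kappa$-bounded $1/Q$-sampled witness.*

We first treat automata with one stopwatch and then translate nets into them.

### 4.1. Automata with one stopwatch

Let $\mathcal A$ be a timed automaton [16] with location set $L$ and $m$ clocks. Its guards are conjunctions of constraints $x\le c$ and $x\ge c$ with $c\in\mathbb N$. Some locations are *busy*. Some edges are *cuts*, and each cut carries an interval $[\alpha,\beta]$. Let $C\ge1$ be an integer that bounds all guard constants and all left endpoints $\alpha$. Clock values above $C$ are replaced by $\infty$.

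A *state* $(\ell,v,\tau)$ consists of a location, a clock valuation and a date. Its *anchors* are $\tau$ and the dates $\tau-v(x)$ for finite $v(x)$. A *path* is a sequence of delays and edges that respects the guards. Its *cost* is the time spent in busy locations. Its *phases* are the residues modulo 1 of the anchors of its first state and of the dates of its edges.

A *segment* is a finite path that ends with its only cut. It has *error at most $e$* if its cost lies in $[\alpha-e,\beta+e]$, where $[\alpha,\beta]$ is the interval of that cut. An *$e$-run* is a finite or infinite concatenation of such segments that starts in an initial location, with date and clocks 0.

Define
$$q=2m+3,\qquad G=|L|\,q\,(qC+2)^m,\qquad E=G^2+4G(C+G),\qquad\delta=\frac1{4E}.$$
Let $\mathcal H$ be the group of increasing bijections $h$ of $\mathbb R$ with $h(x+\delta)=h(x)+\delta$. It contains all translations. Each $h\in\mathcal H$ changes the difference of two dates by less than $\delta$, and preserves every strict or weak comparison of that difference with an integer. By moving dates and anchors, $\mathcal H$ therefore acts on states and on paths. It does not preserve costs.

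The orbit of a state is a clock region of granularity $\delta$. It is described by the location, the values $\lfloor v(x)/\delta\rfloor$ or $\infty$, and the order, with ties, of 0 and the residues $v(x)\bmod\delta$. So there are at most
$$R=|L|\big((C/\delta+2)(m+1)\big)^m$$
orbits.

### 4.2. Moving a segment

**Lemma 4.2.** *Let $S$ be a segment from $\gamma$ to $\gamma'$ with error at most $e$. There is a set $\Phi$ of at most $q$ phases with the following property. For every $h\in\mathcal H$, there is a segment that*

- *starts in $h(\gamma)$ and ends in $h(\gamma')$, up to an integer shift of the last date;*
- *visits the same locations as $S$ and has all its phases in $h(\Phi)$; and*
- *has error at most $e+1$.*

*Proof.* Replacing the interval of the cut by $[\alpha-e,\beta+e]$, we may assume $e=0$.

*Step 1: few phases.* Mark the phases of the anchors of $\gamma$, of the last date of $S$, and of the last reset of each clock in $S$. At most $2m+2$ phases are marked.

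The phases of $S$ cut the circle $\mathbb R/\mathbb Z$ into arcs. Give these arcs new nonnegative lengths, keeping the total length between consecutive marked phases. This defines a nondecreasing piecewise linear map $f$ with $f(x+1)=f(x)+1$ that fixes every date with a marked phase. By (F1), $f(S)$ is a segment from $\gamma$ to $\gamma'$.

The cost of $f(S)$ is linear in the new lengths. Requiring it to equal the cost of $S$ gives at most $q$ equations in all, and the old lengths solve them. By (F2), some solution has at most $q$ nonzero arcs. So we may assume that $S$ has $p\le q$ phases. Let $\Phi$ be their set.

*Step 2: a finite graph.* List the dates with phase in $\Phi$ in increasing order as $(\sigma_i)_{i\in\mathbb Z}$, so that $\sigma_{i+p}=\sigma_i+1$. Represent a state at date $\sigma_i$ by its location, by $i\bmod p$, and for each clock $x$ by the number $a_x\in\{0,\dots,pC,\infty\}$ such that $v(x)=\sigma_i-\sigma_{i-a_x}$.

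The value $v(x)$ compares with an integer $c$ as $a_x$ compares with $pc$. We obtain a graph with at most $G$ vertices, whose *moves* are the edges of $\mathcal A$ that are not cuts and the time steps from $\sigma_i$ to $\sigma_{i+1}$. Without its cut, $S$ is a walk in this graph. Each move costs at most 1.

The dates $h(\sigma_i)$ give the same graph with new costs. The cost of each move changes by less than $\delta$, and a positive cost stays positive. It suffices to find a walk with the same endpoints and the same vertex set whose new cost lies in $[\alpha-1,\beta+1]$.

*Step 3: adjusting the loops.* Split the walk at the first visit to each vertex, and erase simple cycles from each part until none is left. This leaves a *skeleton* with at most $G^2$ moves and the same vertex set, together with a multiset of simple cycles. Any number of copies of these cycles can be inserted into the skeleton.

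Discard cycles one at a time for as long as the old total cost can be kept at least $\alpha$. Let $c\in[\alpha,\beta]$ be the resulting total. Every remaining cycle has positive cost, and if any remains then $c<\alpha+G\le C+G$.

Call a remaining cycle *heavy* if its old cost is at least $1/4$, and *light* otherwise. There are at most $4(C+G)$ heavy cycles. The skeleton and the heavy cycles thus form a walk with at most $E$ moves, whose cost changes by at most $E\delta=1/4$.

If there is no light cycle, this walk has new cost within $1/4$ of $c$. Otherwise its new cost is at most $c+1/4$. Choose one light cycle. Its new cost is positive and at most $1/4+G\delta\le1/2$. Insert the least number of copies of it that brings the new total to at least $c$. The total then lies in $[c,c+1/2]$. ∎

Fix a set $F\subseteq L$. The *orbit graph* has an arc from $o$ to $o'$ if some segment with error at most 1 and phases in $(\delta/q)\mathbb Z$ leads from a state of $o$ to a state of $o'$. The arc is *good* if some such segment visits $F$.

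**Proposition 4.3.**

1. *If a finite 0-run ends in a location $\ell$, then so does a $\delta/(Rq)$-sampled 1-run.*
2. *If an infinite 0-run visits $F$ infinitely often, then a cycle with a good arc is reachable from an initial orbit. If such a cycle is reachable, then an infinite 2-run visits $F$ infinitely often.*

*Proof.* (1) Suppose two segments of the run start in the same orbit. Choose $g\in\mathcal H$ that maps the later start to the earlier one, delete the part between them, and apply $g$ to the rest. Repeat this, ignoring costs. The result is a path $h_1(S_1)\cdots h_s(S_s)$ to $\ell$, where $s\le R$, each $h_j$ is in $\mathcal H$, and each $S_j$ is a segment of the original run.

Let $\Phi_j$ be the set that Lemma 4.2 gives for $S_j$. Together the sets $h_j(\Phi_j)$ have at most $Rq$ residues modulo $\delta$, one of which is 0. A piecewise linear $g\in\mathcal H$ with $g(0)=0$ maps them all to multiples of $\delta/(Rq)$.

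Apply Lemma 4.2 to each $S_j$ with the map $g\circ h_j$, and join the resulting segments by integer shifts. The lemma is applied only once to each segment, so the error is at most 1.

(2) For each segment of the 0-run, apply Lemma 4.2 with an $h$ that maps $\Phi$ into $(\delta/q)\mathbb Z$. This gives an infinite walk in the orbit graph with infinitely many good arcs, and hence the required cycle.

Conversely, follow a walk with infinitely many good arcs, starting in an initial state. For each arc, take a segment that justifies it, visiting $F$ if the arc is good. Apply Lemma 4.2 with an $h$ that maps its first state to the current state. This extends the run by a segment with error at most 2 that ends in the next orbit and visits the same locations. ∎

### 4.3. Proof of Theorem 4.1

Let $b$ be the background task. If there is none, add one that is never enabled.

Scale time so that $D$ and the finite bounds are integers, and define $r$ as in Section 3.1. By Lemma 3.1, if there is a witness, there is a *sparse* one, in which every foreground job is pending during at most $r$ positive delays and has lifetime at most $D+1$. Now scale time again, by an integer factor, so that $\varepsilon\ge2r$. The number $r$ is kept, and the bound on lifetimes becomes an integer $D'$.

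**The automaton.** The automaton $\mathcal A$ has a clock $x_t$ for each timer $t$, a clock $y$, and a clock $z$ that every edge resets. A location stores:

- a marking bounded by $\kappa$;
- a flag, *short* or *long*, for the current delay of the net; and
- for each foreground task $t$, counters $c_t\le D'$ and $p_t\le r$.

Long locations have a *tick* edge. It requires $y=1$, resets $y$, and increments $c_t$ for every active foreground task $t$.

Each active transition $t$ has *firing* edges, which require the following:

- $y\le1$, and also $z\le0$ if the location is short;
- $x_u\le\beta_u$ for every enabled timer $u$, and $x_t\ge\alpha_t$ if $t$ is a timer;
- $c_u-r\le\beta_u$ for every enabled foreground task $u$, and $c_t+r\ge\alpha_t$ if $t$ is a foreground task.

A firing edge updates the marking and resets the clock or counters of each transition that starts a job. It then chooses the next flag. If it chooses *long*, it increments $p_u$ for each foreground task $u$ that is active in the new marking. Initial locations choose their flag in the same way. Edges that would exceed a bound on the marking or on a counter are omitted.

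A location is busy if $b$ is active in it. A firing edge that ends a job of $b$ is a cut. Its interval is $[\alpha_b,\beta_b]$ if it fires $b$, and $[0,\beta_b]$ otherwise. The cost of a segment is thus the work of one job of $b$.

A long delay of length $d$ with $j$ ticks satisfies $|d-j|\le1$, because $y\in[0,1]$ at both ends. So at every firing, $c_t$ differs from the work of the pending job of $t$ by at most $p_t\le r$. This has two consequences.

First, every path of $\mathcal A$ gives a timed firing sequence in which the timers meet their bounds exactly and the foreground tasks meet theirs up to $2r\le\varepsilon$.

Second, every sparse witness gives a path of $\mathcal A$ whose segments have error 0. To obtain it, flag exactly the positive delays as long, and tick at each positive integer date, within the delay $(\tau_{i-1},\tau_i]$ that contains it.

**Reachability.** Add a final location. From each short location whose marking satisfies the query, add a cut to it with guard $z\le0$ and interval $[0,\beta_b]$. A sparse witness gives a 0-run to the final location. Proposition 4.3(1) gives a sampled 1-run to it, and hence a $\kappa$-bounded sampled witness in $\mathcal N^\varepsilon$.

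We have $m\le n+2$, and $\log|L|$ and $\log C$ are polynomial in the input size. So the sampling step, in the original time unit, is $1/Q$ for a computable integer $Q$ with polynomially many digits. Searching the sampled graph of $\mathcal N^\varepsilon$ solves the gap problem in polynomial space.

**LTL.** A divergent witness may produce only finitely many cuts. To handle this, add a second copy of $\mathcal A$ with no busy locations. In the copy, delete the edges that end a job of $b$, and make every other edge a cut with interval $[0,\infty)$. If $\beta_b<\infty$, add the guard $z\le0$ to every edge of the copy that leaves a location where $b$ is active. Join each original location to its copy by a cut with guard $z\le0$ and interval $[0,\beta_b]$.

Take the product with a Büchi automaton [11], so that a set $F$ is visited infinitely often exactly when the formula holds and both ticks and firings occur infinitely often. An infinite 2-run that visits $F$ infinitely often gives a witness in $\mathcal N^\varepsilon$. Indeed, after the switch to the copy no job of $b$ ends, and $b$ receives no more work unless $\beta_b=\infty$.

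Conversely, we show that a sparse witness gives such a 0-run. This is clear if its path has infinitely many cuts. If it has finitely many and $\beta_b=\infty$, switch to the copy after the last cut.

In the remaining case, consider the tail of the path after the last cut, or the whole path if there is no cut. Its cost is at most $\beta_b<\infty$. For $\theta\in[0,1)$, let $w(\theta)\in\mathbb N\cup\{\infty\}$ be its cost after each date $x$ is replaced by $\lfloor x+\theta\rfloor$. Since $\int_0^1\lfloor x+\theta\rfloor\,d\theta=x$, monotone convergence gives $\int_0^1w(\theta)\,d\theta\le\beta_b$.

Partition $[0,1)$ into finitely many nonempty half-open intervals $\Theta_j$ on which $\lfloor x+\theta\rfloor$ is constant for every anchor $x$ of the first state of the tail. Choose $\theta_j\in\Theta_j$ that minimizes $w$, and put
$$f(x)=\sum_j|\Theta_j|\,\lfloor x+\theta_j\rfloor .$$
The map $f$ fixes these anchors, so by (F1) it retimes the tail into a path from the same state. The new cost is $\sum_j|\Theta_j|\,w(\theta_j)\le\beta_b$. Each $w(\theta_j)$ is therefore finite, and only finitely many busy delays remain positive. Switch to the copy after the last of them. This gives the required 0-run.

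By Proposition 4.3(2), the gap problem is solved by searching the orbit graph for a reachable cycle with a good arc. Orbits and sampled states have polynomial size. An arc is checked by guessing a segment step by step, with its cost capped above the finite bounds plus 1. The search thus runs in nondeterministic polynomial space, which equals PSPACE.

**Hardness.** Reachability in safe Petri nets is PSPACE-hard [17]. It is the special case with no tasks and all intervals $[0,\infty)$. For LTL, add an idle loop and ask that the target eventually holds. ∎

## 5. Exact timers and two background tasks

This section shows that a second background task defeats every approximation, however coarse.

**Theorem 5.1.** *From a two-counter machine and an integer $K\ge2$, one can construct a safe net and a place* goal *with the following properties. The net has exactly two inhibitor arcs, which lead to tasks $t_A$ and $t_B$ that are never active together. For every choice of their intervals $[\alpha_A,\beta_A]$ and $[\alpha_B,\beta_B]$ with $\alpha_A,\beta_B\in[1/K,K]$, the place* goal *can be marked if and only if the machine halts.*

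The proof has two parts. We show that registers with noisy addition can compute reliably, and then that two imprecise tasks can implement such registers.

### 5.1. Reliable computation with noisy registers

A *program* is a finite graph with an initial and a final node. Its edges carry instructions `guess X` or `test X = Y + c`, where $X$ and $Y$ are registers and $c\in\mathbb N$. In an *exact* execution, guesses are natural numbers and tests hold exactly. In a *noisy* execution, values are arbitrary reals, and a test only requires
$$|X-Y-c|\le\eta,\qquad\eta=1/40 .$$
An execution is *successful* if it reaches the final node.

**Lemma 5.2.** *From a two-counter machine one can construct a program, which guesses each register before testing it, with the following properties. If the machine halts, the program has a successful exact execution. If the program has a successful noisy execution, the machine halts.*

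*Proof.* The program first guesses a register $O$ and never changes it. Tests involve only differences, so we may assume $O=0$. We use the following macros, where `repeat` executes its body any positive number of times.

```
X := c       guess X; test X = O + c
inc X        guess T; test T = X + 1; guess X; test X = T
mul(X,Y,Z)   I := 0; S := 0;
             repeat { inc I; J := 0;
                      repeat { inc J; inc S };
                      test J = Y };
             test I = X; test S = Z
X := X * Y   guess V; mul(X,Y,V); guess X; test X = V
X := X / Y   guess V; mul(V,Y,X); guess X; test X = V
```

The last two macros can be executed exactly whenever their operands and results are positive integers.

In a noisy execution, suppose a register is set to 0, incremented $N\ge1$ times, and then tested against a value $u$. Then $|u-N|\le2\eta N+2\eta\le N/10$. Apply this to $I$, $J$ and $S$. If `mul(X,Y,Z)` succeeds, then $X,Y,Z\ge0.9$ and
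$$\frac{0.9}{1.1^2}\ \le\ \frac Z{XY}\ \le\ \frac{1.1}{0.9^2}.$$
The final copy from $V$ contributes a factor between $35/36$ and $37/36$. Hence a noisy product or quotient is greater than $1/2$ and is correct up to a factor of 2, *whatever the size of the operands*.

We represent a counter value $c$ by $U^c$, for a guessed base $U$. The main program starts with

```
guess U; F := 5; E := 5; C1 := 1; C2 := 1
```

and follows the control graph of the machine. Each step of the machine executes `E := E * F` and then one of the following:

- `Ci := Ci * U`, to increment counter $i$;
- `Ci := Ci / U`, to decrement it;
- `test Ci = O + 1`, to check that it is zero.

In the halting state the program executes `test U = E`. A halting computation with $\ell$ steps gives a successful exact execution with $U=5^{\ell+1}$.

Now take a successful noisy execution with $\ell$ machine steps. Each step at least doubles $E$, so
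$$U\ \ge\ 2^\ell(5-\eta)-\eta\ >\ 2^{\ell+2}.$$
At any point, let $c_i\in\mathbb Z$ be the number of increments minus the number of decrements of counter $i$ so far. Then $C_i$ is within a factor $2^{\ell+1}$ of $U^{c_i}$.

After a decrement, $C_i>1/2$. Thus $U^{c_i}>2^{-\ell-2}>1/U$, and $c_i\ge0$. So the counters never become negative. At a zero test, $C_i<2$. Thus $U^{c_i}<2^{\ell+2}<U$, and $c_i=0$. The execution therefore follows a halting computation of the machine. ∎

### 5.2. Proof of Theorem 5.1

We build a net that executes the program of Lemma 5.2.

**Timers and control.** A timer $\mathit{tick}$ has interval $[1,1]$. Each register $X$ has a timer $\mathit{ring}_X$ with interval $[3,3]$. Each of these timers has its own input place, initially marked, and its own output place.

The control is a finite automaton, with one place per state and a single token. For every control state and each of these timers, a transition with interval $[0,0]$ *handles* the timer. It moves the control token and returns the timer's token from the output place to the input place. Thus every firing of a timer is handled without delay, and simultaneous firings are handled in any order.

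The $j$th *frame* is the interval $[3j-1,3j+2]$, for $j\ge1$. The control follows the frames by counting ticks modulo 3, and each instruction takes a whole number of frames. Register $X$ has an *offset* $x_X\in[0,1]$, initially 0, such that $\mathit{ring}_X$ fires at date $3j+x_X$. The interval $[3j,3j+x_X]$ is a *window* of $X$. The place *goal* is marked when the control reaches the final node of the program.

**Guesses.** The instruction `guess X` takes one frame. Between the handling of the ticks at $3j$ and $3j+1$, a transition with interval $[0,\infty)$ may take and return both the control token and the input token of $\mathit{ring}_X$. This restarts $\mathit{ring}_X$. The possible new offsets are exactly the numbers in $[0,1]$, and no other offset changes.

**Races.** Each of $t_A$ and $t_B$ has its own input place, initially empty, and its own inhibiting place, initially marked. The task $t_A$ also has an output place.

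The control *offers* a window of $X$ to a task in one frame. It removes the inhibiting token when it handles the tick at $3j$, and returns the token when it handles $\mathit{ring}_X$. If $\mathit{ring}_X$ is handled first, which requires $x_X=0$, the token stays in place. In both cases the task is uninhibited for exactly $x_X$ time units.

The routine $\mathrm{race}(X,p;Y,q)$ first marks the two input places, which starts a job of each task. It then proceeds in *rounds* of $p+q$ frames. A round offers $p$ windows of $X$ to $t_A$, followed by $q$ windows of $Y$ to $t_B$. After a round the control can always start another. It may instead leave the race, by consuming the output token of $t_A$ and the input token of $t_B$. So it can leave only if $t_A$ has fired and $t_B$ has not. Leaving clears the tokens of the race, and hence the net is safe.

Put $u=px_X$ and $v=qx_Y$. The race can be left after $N\ge1$ rounds if and only if
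$$Nu\ge\alpha_A\qquad\text{and}\qquad Nv\le\beta_B.\tag{1}$$
Necessity follows from the definition of a run. For sufficiency, fire $t_A$ when its work reaches $\alpha_A$, and never fire $t_B$.

**Tests.** Let $W=(2K^4)^{40}$. The instruction `test X = Y + c` is implemented by
$$\mathrm{race}(Y,\,2K^2;\ X,\,W^c)\qquad\text{followed by}\qquad\mathrm{race}(X,\,2K^2W^c;\ Y,\,1).$$

**Runs give noisy executions.** Read the value of $X$ as $-\log_Wx_X$, or as 0 if $x_X=0$. Condition (1) implies $u>0$ and $v/u\le\beta_B/\alpha_A\le K^2$. So if both races of a test are completed, then $x_X,x_Y>0$ and
$$\frac1{2K^4}\ \le\ \frac{W^cx_X}{x_Y}\ \le\ 2K^4 .$$
Taking logarithms gives $|X-Y-c|\le1/40$. A run that marks *goal* thus gives a successful noisy execution, and the machine halts.

**Exact executions give runs.** Represent a guessed value $X\in\mathbb N$ by the offset $x_X=W^{-X-1}\le1/(2K)$. At an exact test we have $W^cx_X=x_Y$, so both races have $u=2K^2x_Y$ and $v=x_Y$.

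Let $N=\lceil1/(2Kx_Y)\rceil$. Then $1/(2K)\le Nx_Y\le1/K$. Hence $Nu\ge K\ge\alpha_A$ and $Nv\le1/K\le\beta_B$, which is (1). So if the machine halts, *goal* can be marked. ∎

**Corollary 5.3.** *For every fixed rational $\varepsilon>0$, the gap problem is undecidable for reachability queries on safe nets whose only tasks are two background tasks. No computable function assigns to each such net $\mathcal N$ a step $\delta$ such that all its reachable markings are reached by $\delta$-sampled runs of $\mathcal N^\varepsilon$.*

*Proof.* Give both tasks the interval $[1+\varepsilon,1+\varepsilon]$, and take $K\ge2+2\varepsilon$. Theorem 5.1 applies to both $\mathcal N$ and $\mathcal N^\varepsilon$. A gap algorithm would therefore decide halting, which is impossible [18]. A computable sampling step would give a gap algorithm. ∎

## 6. Parameter synthesis

This section applies the gap algorithms to PITPNs. Their bounds are affine functions, with rational coefficients, of real parameters. Write $\pi(\mathcal N)$ for the net given by a valuation $\pi$.

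We assume that, for all valuations in the domain considered, the intervals are nonempty with nonnegative bounds and the net is $\kappa$-bounded. We work in either of two settings.

- **(S1)** Parameters occur only in the intervals of tasks. All tasks except at most one designated task have deadline $D$ under every valuation.
- **(S2)** Parameters may occur in any interval, and no deadlines are assumed. Widening applies to all transitions, so $\mathcal N^\varepsilon$ stands for $\mathcal N^\varepsilon_{\rm all}$.

Theorem 4.1 gives a gap algorithm for (S1). Theorem 3.3 gives one for (S2), by searching the sampled graph with step $\delta\le\varepsilon/(11n)$. Both proofs use the promise for a single witness only. Thus, on any input net, the algorithms have two properties:

- They answer "yes" if there is a $\kappa$-bounded witness that, in (S1), meets the deadlines.
- They answer "yes" only if the widened net has a witness.

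**Corollary 6.1 (Approximate synthesis).** *In (S1) or (S2), let the parameters range over a bounded rational polytope $\Pi$. For every query and rational $\varepsilon>0$, one can compute a finite union $Z$ of rational polytopes with*
$$\{\pi\in\Pi:\pi(\mathcal N)\text{ has a witness}\}\ \subseteq\ Z\ \subseteq\ \{\pi\in\Pi:\pi(\mathcal N)^\varepsilon\text{ has a witness}\}.$$

*Proof.* Cut $\Pi$ into finitely many rational polytopes on each of which every bound varies by at most $\varepsilon/3$. In each cell choose a rational point $\pi_0$, and run the gap algorithm on $\pi_0(\mathcal N)^{\varepsilon/3}$ with tolerance $\varepsilon/3$. Let $Z$ be the union of the cells with answer "yes".

For $\pi$ in the cell, a witness of $\pi(\mathcal N)$ is a run of $\pi_0(\mathcal N)^{\varepsilon/3}$, and so it forces the answer "yes". Conversely, the answer "yes" gives a witness of $\pi_0(\mathcal N)^{2\varepsilon/3}$, which is a run of $\pi(\mathcal N)^\varepsilon$. ∎

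The set $Z$ solves EF-synthesis up to tolerance. Its complement in $\Pi$ does the same for safety and LTL synthesis, applied to the negated property.

When the bounds are independent parameters, the tolerance can almost always be removed.

**Corollary 6.2 (Exact answers almost everywhere).** *Let the parameters be the endpoints of the intervals of all tasks in (S1), or of all transitions in (S2), with one parameter per endpoint. Let the domain be an open set $\Omega$ on which these endpoints satisfy $0<\alpha_t<\beta_t$. There is a procedure that takes a rational $\pi\in\Omega$ and, if it halts, correctly decides whether $\pi(\mathcal N)$ has a witness. It halts for all $\pi$ outside a relatively closed subset of $\Omega$ of Lebesgue measure zero.*

*Proof.* Let $Y\subseteq\Omega$ be the set of valuations with a witness. Let $u$ be the vector with entry $-1$ for each lower bound and $+1$ for each upper bound.

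For $s=1,\frac12,\frac14,\dots$, run the gap algorithm with tolerance $s$ on the valuation $\pi-su$, when its intervals are nonempty, and on $\pi$. A "yes" for the first proves $\pi\in Y$. A "no" for the second proves $\pi\notin Y$. One of these eventually occurs unless $\pi$ lies on the boundary of $Y$ in $\Omega$.

This boundary meets each line parallel to $u$ at most once. Otherwise it contains $\pi$ and $\pi+su$ for some $s>0$. Choose $\pi'\in Y$ and $\pi''\in\Omega\setminus Y$ within $s/2$ of these two points in every coordinate. Each interval of $\pi''$ then contains the corresponding interval of $\pi'$, so $\pi''\in Y$, a contradiction. By Fubini's theorem the boundary has measure zero. ∎

Both corollaries fail if (S1) allows two background tasks. For the nets of Theorem 5.1, with all four endpoints ranging in $[1/K,K]$, the set to be synthesized is either empty or the whole domain, and it is undecidable which.

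## 7. Related work

**Exact analysis of stopwatches.** Reachability is undecidable for timed automata with one stopwatch [7] and for bounded stopwatch nets [3]. Schedulability is undecidable for preemptive task automata, although their tasks have deadlines [19]. These results concern exact bounds. Brihaye et al. [8] obtain decidability over bounded time. Berthomieu et al. [3] compute adjustable over-approximations by quantizing polyhedra. Corollary 5.3 shows that no terminating over-approximation can guarantee, on all safe nets, that its false alarms are explained by perturbed execution times alone.

**Time sampling.** Integer time suffices for the reachable markings of nets with closed integer intervals and no stopwatches [4, 5]. Magnin, Molinaro and Roux [6] study stopwatch nets in discrete time. Ölveczky and Meseguer [20] give sufficient conditions for complete sampling in Real-Time Maude. Section 3.2 adapts two standard devices of discrepancy theory: digit-by-digit rounding [14] and the Hadamard lower bound.

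**Gap problems for priced timed automata.** Fränzle, Shirmohammadi, Swaminathan and Worrell [9] solve a gap problem for any number of cost variables that are never reset and are read at the end of the run. Scoones, Shirmohammadi and Worrell [10] allow negative rates. Steps 1 and 2 of Lemma 4.2 are close to the use of Carathéodory's theorem and the simplex automaton in [9]. The additional ingredient here is a repair that works uniformly on a whole region, so that unboundedly many segments can be composed. Storing numbers as clock offsets goes back at least to [7]. Comparing offsets by repeated accumulation appears in [9], with exact tests.

**Robustness.** Fränzle [21] and Asarin and Bouajjani [22] show that noise in the dynamics makes robust safety of bounded hybrid systems semi-decidable. Our tolerance is charged once per job, however often the job is preempted. Henzinger and Raskin [23] show that undecidability survives a topological relaxation of equality. In Theorem 5.1 the imprecision is fixed in advance and can be arbitrarily large.

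## 8. Concluding remarks

For bounded nets with closed intervals and exact timers, analysis up to a tolerance on execution times is possible with one background task and impossible with two. The obstacle disappears if all tasks but one have deadlines, or if the timers also receive a tolerance. In both cases the time sampling of [1], applied to the widened net with a suitable step, misses no reachable marking of the original net.

We have not implemented these procedures. The step in Theorem 4.1 is exponentially small, so the simpler steps of Theorems 3.2 and 3.3 are the natural ones to try in Maude. We leave open the least number of timers needed in Theorem 5.1, and whether Theorem 4.1 extends to nested branching-time properties.
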